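# When Few Items Make Dividing Mixed Manna Easy: Fixed-Parameter Algorithms and Conditional Lower Bounds for Competitive Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact competitive equilibria in markets where $n$ agents divide $m$ divisible goods and chores. Known algorithms take polynomial time when $n$ or $m$ is constant, but this constant appears in the exponent of the input size $L$. We ask when it can be removed from there. Our main result is an algorithm with running time $16^m\cdot\mathrm{poly}(L)$ for linear utilities and equal incomes in *negative* instances, those in which the chores dominate. The bound extends to incomes within a polynomial factor of each other. If each agent's absolute item values are also within a polynomial factor of each other, $m$ can be replaced by the number of chores or the number of agents. In contrast, for separable piecewise-linear concave (SPLC) utilities there is no algorithm with running time $f(n+m)\cdot L^{o(n+m)}$, unless End-of-Line can be solved in time subexponential in its number of gates. This holds for equal incomes, both in markets with only goods and in negative instances with linear chores. Under this assumption, the exponents of the known cell decomposition algorithms are optimal up to a constant factor.

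## 1 Introduction

A *competitive equilibrium from equal incomes (CEEI)* divides divisible items in a way that is envy-free and Pareto-optimal. Bogomolnaia et al. [3] extended this rule to *mixed manna*, where some items are goods and others are chores that have to be assigned. For linear utilities they distinguish three types of instances. Positive instances are captured by a convex program and null instances by a linear program. In negative instances, which include every instance with only chores, the equilibria can form a disconnected set. Computing one of them exactly is CLS-complete, already for linear chores with arbitrary budgets [18].

Many applications have few items or few agents, and exact algorithms have concentrated on these cases. Devanur and Kannan [13] treated goods with SPLC utilities. Brânzei and Sandomirskiy [5] treated linear chores, and Garg and McGlaughlin [16] linear mixed manna. Garg, Hoefer, McGlaughlin, and Schmalhofer [15] extended this work to SPLC mixed manna. They also showed that in negative instances with linear chores, a constant number of *chores* suffices.

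All of these algorithms enumerate the possible patterns of demand. If $d$ is the constant in question, there can be $L^{\Omega(d)}$ patterns. For example, with $n$ agents and $m$ linear chores, the resulting running time is polynomial in $n$ only when $m$ is bounded. This motivates our question: *When can a competitive equilibrium be computed in time $f(d)\cdot\mathrm{poly}(L)$, and when does $d$ have to appear in the exponent?*

### 1.1 Contribution and Outline

Sect. 2 introduces the model. Our main result is in Sect. 3. For negative instances with linear utilities and equal incomes, we compute an exact equilibrium in time $16^m\cdot\mathrm{poly}(L)$. Thus the problem is fixed-parameter tractable in the number of items, and it is solvable in polynomial time for $m=O(\log n)$. To our knowledge, neither statement was known, even without goods. For unequal incomes, the running time grows polynomially with the ratio of the largest to the smallest income. We also obtain time $16^{\min(n,k)}$ times a polynomial, where $k$ is the number of chores. Here the polynomial additionally depends on the largest ratio between two absolute item values of an agent.

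The algorithm is a local search that solves one linear program per step. It finds one equilibrium rather than all of them. The difficulty is that the search can make exponentially small steps. We show that during a run of small steps, every agent keeps one of her best chores. This confines the search to a face of the feasible region that has few vertices, however many agents there are.

In Sect. 4 we show that SPLC utilities behave differently. We encode any End-of-Line instance with $\nu$ gates in a market with $O(w)$ agents and items and size $(\nu 2^{\nu/w})^{O(1)}$, for any $1\le w\le\nu$. The market has equal incomes, and all slopes agree in absolute value up to a factor of 3. It can be chosen to have only goods, or to be negative with linear chores. Unless End-of-Line is solvable in time $2^{o(\nu)}$, this shows that the exponents in [13] and in all three equilibrium algorithms of [15] are optimal up to a constant factor. The usual exponential time hypothesis for PPAD gives a slightly weaker bound.

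### 1.2 Further Related Work

Approximate equilibria for linear chores can be computed in time polynomial in $L$ and $1/\varepsilon$ [4,7,8], and [4] also covers linear mixed manna. Exact solutions in polynomial time are known when the disutilities are powers of $1+\alpha$ and $1/\alpha$ is polynomially bounded [7]. Without goods, our algorithm is the greedy Frank–Wolfe method of Chaudhury, Kroer, Mehta, and Nan [8], and the potential function is theirs. Our contribution is the bound on the number of steps until *exact* termination, together with the treatment of goods. We count vertices as in tropical geometry [14], using a degree-sequence argument in the style of Postnikov [19].

For SPLC goods, computing an equilibrium is PPAD-hard [9,10,21], even approximately [12]. These reductions use numbers of agents and goods that grow polynomially with the source instance, so they do not exclude fixed-parameter algorithms. The same applies to the CLS-hardness proof in [18], which also uses unequal budgets.

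Our reduction borrows several ideas. Vector fields that follow a path go back to Hirsch, Papadimitriou, and Vavasis [17]. Using a default displacement wherever decoding fails is also central to Rubinstein's work [20]. Confining prices to a narrow window follows [9], and packing many bits into one variable is standard in parameterized lower bounds [11].

## 2 Preliminaries

### 2.1 Fair Division with Mixed Manna

We follow the model of [15]. There is a set $N$ of $n$ agents and a set $M$ of $m$ divisible items, each with unit supply. Agent $i$ has utility $u_i(x_i)=\sum_j f_{ij}(x_{ij})$. Each $f_{ij}$ is concave and piecewise linear with $f_{ij}(0)=0$, and its last segment is unbounded. The slopes of $f_{ij}$ are nonzero and have a common sign. Utilities are *linear* if $f_{ij}(x)=u_{ij}x$.

An item is a *good* if it has positive slopes for some agent. Otherwise it is a chore, or *bad*. We write $M^+$ and $M^-$ for the sets of goods and bads, and $k=|M^-|$. An allocation is *feasible* if it assigns every item completely. An instance is *negative* if no feasible allocation gives all agents nonnegative utility.

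All data are rational, and $L$ is the length of their binary encoding. We let $U$ denote the largest ratio between the absolute values of two slopes that belong to the same agent.

### 2.2 Competitive Equilibrium

Each agent $i$ has a budget $e_i$. Budgets are negative in negative instances and positive in instances with only goods. Let $\rho=\max_{i,i'}e_i/e_{i'}$.

**Definition 1.** *A feasible allocation $x$ and prices $p\in\mathbb R^M$ form a* competitive equilibrium (CE) *if for every agent $i$ we have $p\cdot x_i=e_i$, and $x_i$ maximizes $u_i$ over $\{y\ge0: p\cdot y\le e_i\}$. A CE with equal budgets is a* CEEI.

### 2.3 End-of-Line

An End-of-Line instance consists of Boolean circuits $S$ and $P$ that map bit strings to bit strings of the same length. Its size $\nu$ is the number of gates, which have fan-in at most two and include the inputs and outputs. There is an edge $(u,v)$ if $u\ne v$, $S(u)=v$, and $P(v)=u$. The vertex $0$ has an outgoing edge and no incoming edge. The task is to find an *end*, that is, a vertex other than $0$ with exactly one incident edge.

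The *exponential time hypothesis (ETH) for PPAD* [2,20] states that this requires time $2^{\nu/\mathrm{polylog}\,\nu}$. We also consider the stronger assumption that there is no algorithm with running time $2^{o(\nu)}$.

## 3 Linear Utilities

**Theorem 1.** *In a negative instance with linear utilities, an exact CE can be computed in time*

1. *$16^m\cdot\mathrm{poly}(L,\rho)$, and also in time*
2. *$16^{\min(n,k)}\cdot\mathrm{poly}(L,\rho,U)$.*

*In particular, a CEEI can be computed in time $16^m\cdot\mathrm{poly}(L)$.*

One algorithm achieves both bounds. We scale the budgets so that $e_i=-B_i$ with $\sum_iB_i=1$. Then $\beta=\min_iB_i$ is at least $1/(n\rho)$.

### 3.1 The Algorithm

We treat agents and goods alike, as the *rows* $r\in N\cup M^+$ of a positive matrix whose columns are the bads. For an agent $i$, a good $g$, and a bad $j$, let
$$c_{ij}=\frac1{|u_{ij}|},\qquad c_{gj}=\max_{i\in N}\frac{u_{ig}}{|u_{ij}|}.$$
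Fix an agent $i(g,j)$ who attains the maximum. She is willing to accept $c_{gj}$ units of $j$ in return for one unit of $g$. Define
$$Q=\Big\{(q,\pi):\ q\ge0,\quad \pi_r\ge c_{rj}q_j\ \ \forall r,j,\quad \sum_{j\in M^-}q_j-\sum_{g\in M^+}\pi_g=1\Big\}.$$
Here $q_j$ is the payment for bad $j$, $\pi_g$ is the price of good $g$, and $\pi_i$ is agent $i$'s money per unit of utility. A pair $(r,j)$ is *tight* if $\pi_r=c_{rj}q_j$. Every point of $Q$ has $\sum_jq_j\ge1$, and hence $\pi>0$.

**Lemma 1.** *$Q$ is nonempty.*

*Proof.* Otherwise $\sum_jq_j\le\sum_g\max_jc_{gj}q_j$ for all $q\ge0$. By the minimax theorem, there are $y_{gj}\ge0$ with $\sum_jy_{gj}=1$ for every good $g$ and $\sum_gc_{gj}y_{gj}\ge1$ for every bad $j$. Give agent $i(g,j)$ an amount $y_{gj}$ of $g$ together with at most $c_{gj}y_{gj}$ of $j$, so that every bad is assigned exactly. All utilities are nonnegative, which contradicts negativity. □

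For $\lambda\in\mathbb R^N_{>0}$, let $\mathrm{LP}(\lambda)$ be the problem of minimizing $\sum_{i\in N}B_i\pi_i/\lambda_i$ over $Q$. It has an optimal vertex and a positive optimal value.

**Lemma 2.** *Let $(q,\pi)$ be optimal for $\mathrm{LP}(\lambda)$ with value $\mu$. Then $q>0$, and there is a flow $b\ge0$, supported on tight pairs, with*
$$\sum_rb_{rj}=q_j,\qquad\sum_jb_{gj}=\pi_g,\qquad\sum_jb_{ij}=\frac{B_i\pi_i}{\mu\lambda_i}\tag{1}$$
*for all bads $j$, goods $g$, and agents $i$. Moreover, if $(g,j)$ is tight and $i=i(g,j)$, then $(i,j)$ is tight and $\pi_g=u_{ig}\pi_i$.*

*Proof.* If $q_j=0$, raise it to a small $\delta>0$ and divide the whole point by $1+\delta$. Since $\pi>0$, the result is feasible, and it has a smaller value. Hence $q>0$.

By LP duality, there are multipliers $y_{rj}\ge0$ on the tight pairs with
$$\sum_jy_{ij}=B_i/\lambda_i,\qquad\sum_jy_{gj}=\mu,\qquad\sum_rc_{rj}y_{rj}=\mu.$$
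Then $b_{rj}=y_{rj}\pi_r/\mu=y_{rj}c_{rj}q_j/\mu$ satisfies (1).

In particular, every agent $i$ lies in a tight pair $(i,j')$. For every good $g$, this gives
$$u_{ig}\pi_i=u_{ig}c_{ij'}q_{j'}\le c_{gj'}q_{j'}\le\pi_g.\tag{2}$$
If $(g,j)$ is tight and $i=i(g,j)$, then $\pi_g=u_{ig}c_{ij}q_j\le u_{ig}\pi_i\le\pi_g$. Equality holds throughout, which proves the last claim. □

By Lemma 2, every bad lies in a tight pair with some agent. Therefore
$$q_j=\min_{i\in N}\pi_i/c_{ij}.\tag{3}$$

**Lemma 3.** *If $(q,\pi)$ is optimal for $\mathrm{LP}(\lambda)$ with $\lambda=(\pi_i)_{i\in N}$, then a CE can be computed from it in polynomial time.*

*Proof.* Here $\mu=1$. Compute the flow $b$ by linear programming, and set $p_g=\pi_g$ and $p_j=-q_j$. For each pair $(i,j)$, give agent $i$ the amount $b_{ij}/q_j$ of bad $j$. For each pair $(g,j)$, give agent $i(g,j)$ the amount $b_{gj}/\pi_g$ of $g$ and the amount $b_{gj}/q_j$ of $j$. The second kind of assignment has net cost zero. By (1), the allocation is feasible and agent $i$ spends $-B_i$.

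By (2) and the constraints of $Q$, we have $\pi_iu_{il}\le p_l$ for every item $l$. By Lemma 2, equality holds for the items that $i$ receives. Thus every affordable bundle $y$ satisfies $\pi_iu_i(y)\le p\cdot y\le-B_i=\pi_iu_i(x_i)$. □

**Local Search.** Let $v^0$ be an optimal vertex of $\mathrm{LP}(\mathbf 1)$. In step $t\ge1$, let $\lambda$ consist of the agent coordinates of $v^{t-1}$. Compute an optimal vertex $v^t$ of $\mathrm{LP}(\lambda)$ and its value $\mu_t$. Since $v^{t-1}$ has value 1, we have $\mu_t\le1$. If $\mu_t=1$, apply Lemma 3 to $v^{t-1}$ and stop. Otherwise, call the step *improving* and continue.

All iterates are vertices of the fixed polyhedron $Q$. Their bit length is therefore $\mathrm{poly}(L)$, and each step takes polynomial time.

### 3.2 Nearby Vertices

Consider two iterates $v=(q,\pi)$ and $v'=(q',\pi')$. Write $\theta_j=q'_j/q_j$ and $\theta_r=\pi'_r/\pi_r$. The constraints of $Q$ imply
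$$(r,j)\text{ tight at }v\ \Rightarrow\ \theta_r\ge\theta_j,\qquad(r,j)\text{ tight at }v'\ \Rightarrow\ \theta_r\le\theta_j.\tag{4}$$
A pair that is tight at $v$ is also tight at $v'$ exactly if $\theta_r=\theta_j$.

The next lemma shows that pairs with substantial flow remain tight after a small move. This does not depend on how expensive the goods are relative to the budgets.

**Lemma 4.** *Let $\eta\le1/10$, and suppose $|\ln\theta_j|\le\eta$ for all bads $j$. Let $b$ and $b'$ be the flows of $v$ and $v'$ from Lemma 2. Suppose that in both flows, the row sum of every agent $i$ lies in $[e^{-2\eta}B_i,e^{2\eta}B_i]$. Then every pair with $b_{rj}>7\eta$ is tight at $v'$.*

*Proof.* Let $\tilde b_{rj}=\theta_jb_{rj}$. The flows $\tilde b$ and $b'$ have the same column sums $q'$. By (4), the row sum of a good $g$ in $\tilde b$ is at most $\theta_g\pi_g=\pi'_g$, which is its row sum in $b'$. The row sum of an agent $i$ in $\tilde b$ exceeds that in $b'$ by at most $(e^{3\eta}-e^{-2\eta})B_i\le6\eta B_i$. Hence every set of rows sends at most $6\eta$ more in $\tilde b$ than in $b'$.

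Suppose $(r_0,j_0)$ is tight at $v$ but not at $v'$, so that $\theta_{j_0}<\theta_{r_0}$. Let
$$R=\{r:\theta_r\ge\theta_{r_0}\},\qquad J=\{j:\theta_j\ge\theta_{r_0}\}.$$
By (4), all of $\tilde b$ that enters $J$ comes from $R$. Since $j_0\notin J$, the rows in $R$ send at least $\sum_{j\in J}q'_j+\tilde b_{r_0j_0}$ in $\tilde b$. Again by (4), all of $b'$ that leaves $R$ enters $J$. So these rows send at most $\sum_{j\in J}q'_j$ in $b'$. It follows that $\tilde b_{r_0j_0}\le6\eta$, and $b_{r_0j_0}\le6\eta e^\eta\le7\eta$. □

We view a set of pairs as a bipartite graph on all rows and columns. Isolated nodes count as components.

**Lemma 5.** *Let $\mathcal V$ be a set of iterates, and let $F$ be the set of pairs that are tight at all of them. If $F$ has $h$ components, then $|\mathcal V|\le\binom{2h-2}{h-1}<4^h$.*

*Proof.* The tight pairs at an iterate $v$ form a connected graph. Otherwise, we could rescale two of its components slightly, in either direction, while preserving the single equation of $Q$. Then $v$ would not be a vertex.

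We can therefore choose $h-1$ tight pairs at $v$ that form a spanning tree $T_v$ on the components of $F$. Orient each pair from its row to its column, and record the in-degree of every component. These are $h$ nonnegative integers with sum $h-1$, so there are $\binom{2h-2}{h-1}$ possible records. We show that distinct $v,v'\in\mathcal V$ have distinct records.

The ratio $\theta$ is constant on each component of $F$. It is not constant overall, because both points satisfy the equation of $Q$. Let $J$ be the proper subset of components on which $\theta$ is largest.

By (4), every arc of $T_v$ with head in $J$ has its tail in $J$. There are at most $|J|-1$ such arcs. By (4) again, every arc of $T_{v'}$ that touches $J$ has its head in $J$. Rooting $T_{v'}$ outside $J$ shows that there are at least $|J|$ such arcs. Hence the records differ. □

### 3.3 Bounding the Number of Steps

*Proof of Theorem 1.* For the two bounds, respectively, set
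$$(h,\eta)=\Big(m,\ \frac{\beta}{10k}\Big)\qquad\text{and}\qquad(h,\eta)=\Big(\min(n,k),\ \frac{\beta}{10kU(n+m)}\Big).$$
We use the potential $\Phi=\sum_{i\in N}B_i\ln\pi_i$. Its absolute value at any iterate is at most $\mathrm{poly}(L)$.

Let $\theta_i$ be the ratio of the $i$-th coordinates of $v^t$ and $v^{t-1}$. Then $\mu_t=\sum_iB_i\theta_i$, and step $t$ decreases $\Phi$ by
$$\Delta_t=(1-\mu_t)+\sum_iB_i(\theta_i-1-\ln\theta_i).$$
This is positive in an improving step, so no iterate repeats. Moreover, $\theta-1-\ln\theta\ge\frac13\min(1,\ln^2\theta)$ for all $\theta>0$. Thus, if $\Delta_t<\beta/3$, then $|\ln\theta_i|\le\delta_t:=\sqrt{3\Delta_t/\beta}$ for all $i$. In that case $|\ln\mu_t|\le\delta_t$ as well.

We claim that any $4^h$ consecutive improving steps decrease $\Phi$ by more than $\beta\eta^2/(3\cdot4^h)$. Suppose they do not, and let $\mathcal V$ be the set of the $4^h$ iterates they produce. By the Cauchy–Schwarz inequality, $\sum_t\delta_t\le\eta$ over these steps. So any two iterates in $\mathcal V$ agree up to a factor $e^{\pm\eta}$ in every agent coordinate, and by (3) also in every $q_j$. By (1), the row sum of agent $i$ in each of their flows is within a factor $e^{\pm2\eta}$ of $B_i$.

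Hence Lemma 4 applies to any two members of $\mathcal V$. Fix one member with its flow $b$. The set $F$ of Lemma 5 then contains every pair with $b_{rj}>7\eta$.

Every agent sends at least $e^{-2\eta}\beta/k>7\eta$ to some bad. So every component of $F$ contains an item, and $F$ has at most $m$ components.

Now consider the second choice of $\eta$. We have $\max_jq_j\ge1/k$ and $c_{gj}\ge1/U$, so $\pi_g\ge1/(kU)$ for every good. By (3), $q_j\ge\max_{j'}q_{j'}/U\ge1/(kU)$ for every bad. Thus every good and every bad lies in a pair with flow at least $1/(kU(n+m))>7\eta$, and $F$ has no isolated node. Every component therefore contains a bad. Every component also contains an agent, because $(g,j)\in F$ implies $(i(g,j),j)\in F$ by Lemma 2. So $F$ has at most $\min(n,k)$ components.

In both cases Lemma 5 gives $|\mathcal V|<4^h$, a contradiction. This proves the claim. The algorithm thus stops after at most $16^h\cdot\mathrm{poly}(L)/(\beta\eta^2)$ steps, and Lemma 3 provides the CE. □

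**Remark:** We do not know whether the dependence on $\rho$ in Theorem 1, or the dependence on $U$ in its second bound, can be removed.

## 4 SPLC Utilities

**Theorem 2.** *Given an End-of-Line instance of size $\nu$ and an integer $1\le w\le\nu$, we can construct in time $(\nu2^{\nu/w})^{O(1)}$ a market with $n+m=O(w)$ and $U\le3$. The market has a CEEI, and an end can be computed in polynomial time from the prices of any CEEI. The market can be chosen to be either*

1. *a market with only SPLC goods, or*
2. *a negative instance with SPLC goods and linear bads.*

**Corollary 1.** *The following holds for computing a CEEI in either class of markets, even when $U\le3$.*

1. *Unless End-of-Line can be solved in time $2^{o(\nu)}$, there is no algorithm with running time $f(n+m)\cdot L^{o(n+m)}$ for any computable $f$.*
2. *Under ETH for PPAD, there is no algorithm with running time $2^{\mathrm{poly}(n+m)}\cdot L^{(n+m)^{1-\delta}}$ for any constant $\delta>0$.*

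*Proof.* For $w\le\lceil\sqrt\nu\rceil$, the construction time and $L$ are $2^{O(\nu/w)}$. For the first part, let $w$ tend to infinity so slowly that $f(n+m)\le\nu$. We then solve End-of-Line in time $2^{o(\nu)}$. For the second part, let $C\ge1$ bound the degree of the polynomial, and take $w=\lceil\nu^{1/(2C)}\rceil$. The total time is $2^{O(\sqrt\nu+\nu/w+\nu/w^\delta)}=2^{\nu^{1-\Omega(1)}}$. □

The proof of Theorem 2 has three steps. We define a vector field in dimension $O(w)$ that is small only near ends. We express it by $O(w)$ equations with lookup tables. Finally, we realize these equations as the budget constraints of a market.

### 4.1 A Vector Field

Let $\ell=\lceil\nu/w\rceil$ and $Z=2^\ell$. By padding with zeros, we identify the vertices with points of $\{0,\dots,Z-1\}^w$. The remaining points of this grid are isolated vertices. For vectors, $|\cdot|$ denotes the $\ell_1$-norm.

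A point $\xi=(X,Y,a,b)\in\mathbb R^w\times\mathbb R^w\times\mathbb R\times\mathbb R$ consists of two registers $X,Y$ and a clock $(a,b)$. Let $\mathbf e$ be the unit vector of coordinate $a$. With $[t]=\min(1,\max(0,t))$, define
$$\kappa=2-|b-2|-\max(0,|a|-2),\qquad s=[a-1],\qquad\alpha=[a+2],\qquad\chi=[b-\tfrac32].$$

The set $\kappa=0$ is a hexagon. One turn of the clock around it represents an edge $(u,v)$. The registers move from $(u,u)$ to $(u,v)$ on the bottom side, and then to $(v,v)$ on the top side. The deviations from these two motions are
$$\zeta^-_{uv}=\big(X-u,\ Y-(1-s)u-sv,\ 0,\ \kappa\big),\qquad\zeta^+_{uv}=\big(X-su-(1-s)v,\ Y-v,\ 0,\ \kappa\big).$$
An edge is *close* for a sign $\pm$ if $|\zeta^\pm_{uv}|<1/4$. For each sign at most one edge is close, since $X$ determines $u$ or $Y$ determines $v$.

For $i=1,\dots,4$, let $\omega_i(t)$ be the piecewise-linear interpolation of the value 1 at $t=i/16$ and the value 0 at the other points of $\{\frac1{16},\frac2{16},\frac3{16},\frac4{16}\}$. It is constant outside $[\frac1{16},\frac14]$. These four functions sum to 1. Evaluating them at $|\zeta|$, set
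$$\Psi(\zeta,\xi)=(\omega_1-\omega_3)\mathbf e-\omega_2\zeta-\omega_4\xi.$$

Let $F^\pm(\xi)=\Psi(\zeta^\pm_{uv},\xi)$ if an edge $(u,v)$ is close for that sign, and $F^\pm(\xi)=-\xi$ otherwise. There is one exception: if the edge leaving $0$ is close for the sign $-$, then $F^-=\alpha\Psi-(1-\alpha)\xi$. Finally, let
$$F=(1-\chi)F^-+\chi F^+.$$

**Lemma 6.** *If $|F(\xi)|<1/128$, then $|X-u|<1/4$ for some end $u$.*

*Proof.* Suppose there is no such end. We first show that $F^-=F^+$ when $3/2<b<5/2$. If $|\kappa|\ge1/4$, no edge is close and both equal $-\xi$. Otherwise $|a|>2$.

- If $a>2$, then $s=\alpha=1$ and $\zeta^-_{uv}=\zeta^+_{uv}$ for every edge.
- If $a<-2$, then $s=\alpha=0$. The vector $(X-u,Y-u,0,\kappa)$ is $\zeta^-$ for the edge leaving $u$, and it is $\zeta^+$ for the edge entering $u$. So the fields can differ only if this vector has norm below $1/4$ for a vertex $u$ with exactly one incident edge. By assumption $u=0$, and then $F^-=-\xi=F^+$.

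Hence $F=F^-$ for $b\le2$ and $F=F^+$ for $b>2$. We consider closeness for the corresponding sign and show that $|F|\ge1/128$.

*Case 1: No edge is close.* Then $F=-\xi$. If $|\xi|<1/4$, then $s=0$ and $\kappa=b$. The edge leaving $0$ would have $\zeta^-=\xi-a\mathbf e$ and would be close. Thus $|F|\ge1/4$.

*Case 2: $b\le2$, $a\le1$, and the edge leaving $0$ is close.* If $a<-2$, then $F=-\xi$ and $|F|>2$. Otherwise $\zeta=\xi-a\mathbf e$. With $\mu=1-\alpha+\alpha\omega_4$,
$$F=\big(\alpha(\omega_1-\omega_3)-\mu a\big)\mathbf e-(\alpha\omega_2+\mu)\zeta.$$
The two terms have disjoint supports. If $|\zeta|\le1/16$, the coefficient of $\mathbf e$ is $\alpha-(1-\alpha)a\ge1$, because $\alpha<1$ implies $a<-1$. If $|\zeta|>1/16$ and $\alpha\omega_2+\mu\ge1/8$, the second term has norm at least $1/128$. In the remaining case $\alpha(\omega_1+\omega_3)>7/8$ and $|\mu a|\le1/4$. Since $\omega_1\omega_3=0$, the first term has norm at least $5/8$.

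*Case 3: An edge is close, and Case 2 does not apply.* Then $F=\Psi$. If $|\zeta|\le3/16$, then $|F|=\omega_1+\omega_3+\omega_2|\zeta|\ge1/16$. Otherwise $F=-(1-\omega_4)\mathbf e-\omega_4\xi$. If $a>1$, the $a$-coordinate of $F$ is at most $-1$. If $a\le1$, then $X$ (for $b\le2$) or $Y$ (for $b>2$) is within $1/4$ of a nonzero vertex. Also, $|\kappa|<1/4$ implies $|a|<5$. Therefore $|F|\ge\max(\frac34\omega_4,\,1-6\omega_4)\ge1/9$. □

### 4.2 Table Systems

A *table* is a continuous piecewise-linear function $\mathbb R\to\mathbb R$ that is constant outside a bounded interval. It is given by its list of breakpoints.

For an integer $\Lambda\ge2$, a *$\Lambda$-system* has $K\le\Lambda$ variables and a table $g_{ij}$ for all $i,j\in\{1,\dots,K\}$. The number of breakpoints, the absolute value, and the Lipschitz constant of each table are at most $\Lambda$. All numbers have $O(\log\Lambda)$ bits. A *solution* is a vector $y$ with
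$$\Big|y_i-\sum_jg_{ij}(y_j)\Big|\le1/\Lambda\qquad\text{for all }i.$$

**Lemma 7.** *In time $\mathrm{poly}(\nu,Z)$ we can construct a $\Lambda$-system with $K=O(w)$ and $\Lambda=(wZ)^{O(1)}$ that has the following property. Its variables include the coordinates of $\xi$, and every solution satisfies $|F(\xi)|<1/128$.*

*Proof.* Let $G^\pm=\xi+F^\pm$ and $G=(1-\chi)G^-+\chi G^+=\xi+F$. The function $G^\pm$ vanishes unless an edge is close. If an edge is close, all coordinates of $\xi$ have absolute value at most $Z+3$. Hence all coordinates of $G$ always lie in $[-Z-5,Z+5]$.

We build acyclic equations that approximately compute $G$ from $\xi$. We then equate each coordinate of $\xi$ with the corresponding output, truncated to this interval. Let $\varepsilon\le1/3$ bound the error in each equation. In every solution, the coordinates of $\xi$ have absolute value at most $Z+6$.

*Evaluating the circuits.* There is a Boolean circuit of size $O(\nu)$ that maps a grid point $u$ to $u$, to $v=S(u)$, and to two bits. The bit $o$ indicates that $u$ has an outgoing edge, and the bit $o_0$ indicates that $u=0$. Order its gates topologically and cut them into $O(w)$ blocks of at most $\ell$ gates.

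Each block gets one variable. Its intended value is the integer below $Z^2$ whose binary digits are the values on the at most $2\ell$ wires entering the block. The variables $X_1,\dots,X_w$ serve as initial blocks that hold the input bits.

The intended value of block $j$ determines all of its gates. Thus the contribution of block $j$ to the digits of a later block $i$ is an integer function of that value. Let $g_{ij}$ equal this function on the $1/3$-neighborhood of each admissible integer, and interpolate linearly in between. The intended value of block $i$ is the sum of these contributions. In the same way we obtain variables for $o$, $o_0$, and the coordinates of $u$ and $v$.

Call $X$ *decodable* if each of its coordinates is within $1/3$ of $\{0,\dots,Z-1\}$. In this case, induction over the blocks shows that all these variables are within $\varepsilon$ of their intended values. Whether or not $X$ is decodable, they are bounded by $O(wZ^2)$.

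*Evaluating the field.* From $\xi$ and these variables, form $\zeta=\zeta^-_{uv}$ and
$$t=\sum_i\mathrm{dist}\big(X_i,\{0,\dots,Z-1\}\big)+|Y-(1-s)u-sv|+|\kappa|,$$
$$\Gamma=o\,(1-o_0+o_0\alpha)\Big(\big(\omega_1(t)-\omega_3(t)\big)\mathbf e-\omega_2(t)\zeta+\big(1-\omega_4(t)\big)\xi\Big).$$
If $X$ is decodable and the variables have their intended values, then $\Gamma=G^-(\xi)$. If $X$ is not decodable, then $t>1/3$, and $\Gamma=0=G^-(\xi)$ regardless of their values. We treat $G^+$ in the same way, using $Y$, the circuit $P$, and no factor involving $\alpha$.

These formulas, and the combination that gives $G$, need a constant number of layers with $O(w)$ operations each. An operation is a linear combination, a product of two numbers, or a unary piecewise-linear function with $O(Z)$ pieces. On the relevant ranges, all values and Lipschitz constants are $(wZ)^{O(1)}$.

Linear combinations and unary functions are sums of tables on these ranges. For products we use $4xy=(x+y)^2-(x-y)^2$ and interpolate the squares on a grid of mesh $\varepsilon$. Because the depth is constant, the outputs differ from $G(\xi)$ by at most $(wZ)^{O(1)}\varepsilon$. For a suitable $\varepsilon=(wZ)^{-O(1)}$, this gives $|F(\xi)|=|G(\xi)-\xi|<1/128$. Finally, choose $\Lambda\ge1/\varepsilon$ large enough to bound $K$ and all table parameters. □

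### 4.3 The Market

An agent's demand for a good depends on its price *relative* to her own money per unit of utility. We therefore first rewrite the system so that tables are applied only to differences.

**Passing to Differences.** Given a $\Lambda$-system, let $N=\{0,1,\dots,K,1',\dots,K'\}$, so that $n=2K+1$. Set
$$\gamma=\frac1{4\Lambda^3},\qquad\eta=\frac1{8\Lambda^5},\qquad\varepsilon=\frac{\gamma}{4\Lambda}.$$
For $z\in\mathbb R^N$ with $z_0=0$, define
$$H_i(z)=z_i-\frac{z_{i'}}\eta+\gamma\sum_jg_{ji}(z_i-z_{j'}),\qquad H_{i'}(z)=\frac{\gamma z_{i'}}\eta-\gamma\sum_jg_{ij}(z_j-z_{i'}),$$
and $H_0=-\sum_{v\ne0}H_v$.

**Lemma 8.** *Suppose that for all $v\ne0$, $z_v>0$ implies $H_v(z)\le\varepsilon$, and $z_v<0$ implies $H_v(z)\ge-\varepsilon$. Then $|z_v|\le2\Lambda^2$ for all $v$. If $|H_v(z)|\le\varepsilon$ for all $v\neq0$, then $(z_1,\dots,z_K)$ is a solution of the system.*

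*Proof.* The condition for $i'$ gives $|z_{i'}|/\eta\le\Lambda^2+\varepsilon/\gamma\le2\Lambda^2$. The condition for $i$ then gives $|z_i|\le\Lambda^2+\varepsilon/\gamma+\gamma\Lambda^2+\varepsilon\le2\Lambda^2$. Under the second hypothesis, these bounds also hold, and
$$\Big|z_i-\sum_jg_{ij}(z_j)\Big|\le(\varepsilon+\gamma\Lambda^2)+\frac\varepsilon\gamma+\Lambda^2|z_{i'}|\le\varepsilon+\frac3{4\Lambda}\le\frac1\Lambda.\qquad\square$$

Put $\varphi_{i'j}(t)=-\gamma g_{ij}(-t)$, and let all other $\varphi_{vu}$ be zero. These functions are 1-Lipschitz and bounded by 1. We can write
$$H_v(z)=\sum_uA_{vu}z_u+\sum_{u\ne v}\big(\varphi_{vu}(z_v-z_u)-\varphi_{uv}(z_u-z_v)\big)\tag{5}$$
for a matrix $A$ whose row and column sums are all zero. The row sums can be adjusted through column $0$ because $z_0=0$, and the column sums vanish by the definition of $H_0$.

**Items and Utilities.** Let $d=0$ for the market with only goods, and $d=2$ for the negative instance. Set $T=5\Lambda^2$, $\delta=1/(10n^2)$, and $W=1+T\tau$, where $\sigma$ and $\tau$ are small parameters. For $v\ne u$, define
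$$C_{vu}=\sigma(A_{vu}+4),\qquad\psi_{vu}(t)=\sigma\varphi_{vu}(t)+\Big(2\sigma+\frac d2\Big)t,$$
$$D_{vu}(r)=1+C_{vu}+\tau\,\psi_{vu}\Big(\frac{r-1}\tau\Big).$$
Also let $C_{vv}=\sigma(A_{vv}+4-4n)$, so that $C$ has zero row and column sums.

We choose $\sigma\le1/3$ with $|C_{vu}|\le\delta/2$ for all $v\ne u$. Then $\psi_{vu}$ and $D_{vu}$ are strictly increasing and 2-Lipschitz. Next we choose $\tau$ such that

- $W\le6/5$,
- $|D_{vu}-1|\le\delta$ on $[1/W,W]$, and
- $\tau\le c\,\sigma\varepsilon/(nT^2)$ for a sufficiently small absolute constant $c$.

Both $1/\sigma$ and $1/\tau$ can be taken to be integers of size $\Lambda^{O(1)}$. Let $1/W=r_0<\dots<r_I=W$ be equally spaced with mesh at most $\tau^2$, where $I=\Lambda^{O(1)}$.

The set of agents is $N$. For each agent $u$ there is a *good $u$* and, if $d=2$, a *bad $u$*. It is convenient to give every item supply $n$; a change of units restores unit supplies. The utilities are as follows.

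- Agent $u$ has constant slope 1 for good $u$.
- An agent $v\ne u$ has slope $1/r_0$ for good $u$ up to the amount $D_{vu}(r_0)$. For $0<s<I$, she has slope $1/r_s$ between $D_{vu}(r_{s-1})$ and $D_{vu}(r_s)$. Beyond $D_{vu}(r_{I-1})$ her slope is $1/r_I$.
- Bad $u$ has slope $-2$ for agent $u$, and slope $-2W$ for all other agents.

The market has size $\Lambda^{O(1)}$, and $U\le2W^2\le3$. If $d=2$, the total utility of a feasible allocation is at most $n^2W-2n^2<0$, so the instance is negative.

To see that a CEEI exists, endow every agent with one unit of each item. Every agent is non-satiated in every good and owns part of every item. Exchange markets with SPLC utilities and these properties have an equilibrium, by [1] for goods and by [6] for mixed manna. All agents have the same income in this equilibrium. It is positive for $d=0$. For $d=2$ it is negative, since otherwise every agent could afford the empty bundle, contradicting negativity.

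**Equilibrium Prices.** Fix any CEEI $(x,p)$, and let $p_u$ denote the price of good $u$. By LP duality, each agent $v$ has a number $\lambda_v>0$ such that $x_v$ maximizes $\lambda_vu_v(y)-p\cdot y$ over all $y\ge0$. Here we use that the multiplier $1/\lambda_v$ of the budget constraint cannot be zero, because $u_v$ is unbounded.

Thus agent $v$ buys a segment completely if $\lambda_v$ times its slope exceeds the price, and she buys none of it if this product is below the price. For an unbounded segment, the product cannot exceed the price. In particular, $p_u\ge\lambda_u$. We scale the prices, the budgets, and $\lambda$ so that $\lambda_0=1$.

**Lemma 9.** *We have $\lambda_v\le W\lambda_u$ for all $u,v$. Good $u$ has price $\lambda_u$, and if $d=2$, bad $u$ has price $-2\lambda_u$.*

*Proof.* Let $\lambda_i$ be largest and $\lambda_j$ smallest, and suppose $\lambda_i>W\lambda_j$.

If $d=2$, every bad pays at most $2W\lambda_j<2\lambda_i$. Then $i$ takes no bad and cannot meet her negative budget.

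Now let $d=0$. We show that $i$ spends more than $j$. Every good has price below $W\lambda_i$. Otherwise only first segments would be bought, and they total at most $(n-1)(1+\delta)<n$. Hence $x_{iu}\ge1-\delta$ for all $u\ne i$.

Since $p_i\ge\lambda_i>W\lambda_j$, agent $j$ buys none of good $i$, and no agent $v\ne i$ buys any of her last segment of it. So $x_{ii}-x_{ji}\ge n-(n-2)(1+\delta)\ge1$.

For $u\ne j$, we have $\lambda_j/W<p_u$, and thus $x_{ju}\le1+\delta$. If $x_{jj}>0$, then $p_j=\lambda_j$. All other agents then buy their first segment of good $j$, so $x_{jj}\le1+n\delta$. Altogether, $i$ spends at least $\lambda_i-nW\lambda_i(n+1)\delta>0$ more than $j$. This contradicts equal budgets and proves the first claim.

If $p_u>\lambda_u$, agent $u$ buys none of good $u$. Then some agent $v$ must buy part of her last segment, which requires $\lambda_v/W\ge p_u>\lambda_u$. This contradicts the first claim. Finally, the payment for bad $u$ is the minimum of $2\lambda_u$ and the numbers $2W\lambda_v$ for $v\ne u$. This minimum is $2\lambda_u$. □

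*Proof of Theorem 2.* Apply the construction to the system of Lemma 7. The bounds on time and size, and the existence of a CEEI, have been shown above. It remains to recover an end.

Write $\lambda_v=1+\tau z_v$. By Lemma 9, $|z_v|\le T$, and $z_v$ can be computed from the price ratio $p_v/p_0$. Dividing the total price of all items by $n$ shows that the common budget is $e=(1-d)\sum_u\lambda_u$. Define the *nominal spending* of agent $v$ as
$$E_v=\sum_{u\ne v}\lambda_uD_{vu}(\lambda_v/\lambda_u)+\lambda_v\Big(n-\sum_{u\ne v}D_{uv}(\lambda_u/\lambda_v)\Big)-dn\lambda_v.$$

We have $D_{vu}(\lambda_v/\lambda_u)=1+C_{vu}+\tau\psi_{vu}(z_v-z_u)+O(T^2\tau^2)$, and the $\psi$-values that occur are $O(T)$. Using the zero row and column sums of $C$, we obtain
$$\begin{aligned}E_v-e={}&\tau\sum_uC_{vu}z_u+\tau\sum_{u\ne v}\big(\psi_{vu}(z_v-z_u)-\psi_{uv}(z_u-z_v)\big)\\&-\tau d\sum_u(z_v-z_u)+O(nT^2\tau^2).\end{aligned}$$
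The first sum equals $\sigma\sum_uA_{vu}z_u-4\sigma\sum_u(z_v-z_u)$. The linear parts of the $\psi$-terms contribute $(4\sigma+d)\sum_u(z_v-z_u)$. All multiples of $\sum_u(z_v-z_u)$ cancel, and (5) gives
$$E_v-e=\tau\sigma H_v(z)+O(nT^2\tau^2).\tag{6}$$

We now compare $E_v$ with the actual spending, which is $e$. By the choice of the segments, for $v\ne u$,

- $x_{vu}\ge D_{vu}(\lambda_v/\lambda_u)-2\tau^2$ if $\lambda_v/\lambda_u>1/W$, and
- $x_{vu}\le D_{vu}(\lambda_v/\lambda_u)+2\tau^2$ if $\lambda_v/\lambda_u<W$.

Moreover, $v$ receives part of bad $u\ne v$ only if $\lambda_u=W\lambda_v$.

Suppose no agent $u$ has $\lambda_u=W\lambda_v$. Then $v$ receives at least her nominal amount of every good, up to the stated errors, and she takes no bad other than her own. So $E_v\le e+O(n\tau^2)$. By (6) and the choice of $\tau$, we get $H_v(z)\le\varepsilon$.

Symmetrically, suppose no agent $u$ has $\lambda_v=W\lambda_u$. Then $v$ receives at most her nominal amount of every good, up to the stated errors, and she takes all of her own bad. So $H_v(z)\ge-\varepsilon$.

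All $\lambda_u$ lie in $[1/W,W]$. Hence the first situation holds whenever $z_v>0$, and the second holds whenever $z_v<0$. Lemma 8 gives $|z_v|\le2\Lambda^2$ for all $v$. An equality $\lambda_v=W\lambda_u$ would imply $z_v-z_u=T\lambda_u\ge T/W>4\Lambda^2$, so no such equality occurs. Both situations therefore hold for every agent, and $|H_v(z)|\le\varepsilon$ for all $v$.

By Lemma 8, $(z_1,\dots,z_K)$ solves the table system. By Lemmas 7 and 6, rounding its coordinates $X$ to the nearest integers yields an end. □
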